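\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PR}{\mathbb{PR}^k}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\D}{\mathtt{D}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}

\title{A Short Proof of the Coupling Theorem for Products of Random Matrices in the (max,+) Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\{A(n)\}$ be a stationary ergodic sequence of (max,+) matrices with no row equal to $-\infty$, and suppose that some product $A(N-1)\otimes\cdots\otimes A(0)$ has finite projective diameter with positive probability. Mairesse proved that the recursion $x(n+1)=A(n)\otimes x(n)$, taken modulo additive constants, couples in finite time with a unique stationary regime if and only if some such product has rank 1 with positive probability. We give an elementary proof that does not use renovating events. Sufficiency is the usual backward argument. Necessity follows in a few lines, path by path, because the columns of the products are eventually trajectories of the recursion started from integer vectors. Under the same assumptions we also treat the companion results on asymptotic coupling and on uniqueness of the weak stationary regime.
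\end{abstract}

\section{Introduction}

This paper is about the recursion
\begin{equation}\label{eq-rec}
x_i(n+1)=\max_{1\le j\le k}\,\bigl(A_{ij}(n)+x_j(n)\bigr),\qquad x(0)=x_0\in\R^k ,
\end{equation}
driven by a stationary ergodic sequence of matrices with entries in $\R\cup\{-\infty\}$. It describes the dates of events in systems with synchronization, such as event graphs and cyclic queueing networks, see Baccelli, Cohen, Olsder \& Quadrat \cite{BCOQ}. If we write $\oplus$ for the maximum and $\otimes$ for the sum, it becomes the linear equation $x(n+1)=A(n)\otimes x(n)$.

The growth rate of $x(n)$ was studied by Cohen \cite{cohe} and Baccelli \cite{bacc}. Waiting times and idle times depend instead on the differences $x_i(n)-x_j(n)$. Sufficient conditions for these to forget $x_0$ appear in Resing et al.\ \cite{Ral} and in \cite{bacc}, and Mairesse \cite{mair} found the exact condition. Assume that the matrices have no row equal to $-\infty$, and that some product has finite projective diameter with positive probability. His main theorem \cite[Theorems 6.15 and 7.5]{mair} says that the differences couple in finite time with a unique stationary regime if and only if, for some $N$, the product $A(N-1)\otimes\cdots\otimes A(0)$ has rank 1 with positive probability. This condition is now called the memory loss property, see Merlet \cite{merl07,merl10}.

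Both halves of the proof in \cite{mair} rest on the theory of renovating events of Borovkov \& Foss \cite{BoFo}. For the direct half, one can instead read the stationary regime off the backward products, in the manner of Loynes \cite{loyn} and Propp \& Wilson \cite{PrWi}. This is well known: see \cite[\S3.2]{merl07}, and Bouillard \& Gaujal \cite{BoGa} for its use in simulation. We include this argument and claim no novelty for it.

Our contribution is to the converse, for which the only earlier proof we know is that of \cite[\S9.4]{mair}. That proof takes the coupling to be uniform in $x_0$, deduces strong coupling, and applies the converse of the renovation theorem. If the coupling time may depend on $x_0$, one also needs to pass from single trajectories to all trajectories at once. The tool for this in \cite{mair} is the proof of Lemma 9.1, written for asymptotic convergence. It encloses the image of a backward product in a (max,+) simplex, follows the vertices forward, and shifts time using stationarity.

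We replace all these steps by one observation. Column $j$ of the product is the trajectory started from the $j$-th unit vector $(-\infty,\dots,0,\dots,-\infty)'$, which is not an admissible initial condition. But once the product has finite diameter, we obtain the same column if we replace $-\infty$ by a large negative integer (columns equal to $-\infty$ play no role). So if integer initial conditions couple, the columns become parallel, and the product has rank 1. This argument uses neither stationarity nor ergodicity. Truncating unit vectors is a known device for the powers of a single matrix, where it serves to compare matrix and system transients, see Charron-Bost, F\"ugger \& Nowak \cite{CFN}.

Section \ref{se:alg} contains the algebra. Section \ref{se:res} states the theorem and proves the direct half, and \S\ref{sse:conv} proves the converse. The proof of the main theorem is then complete. The rest of Section \ref{se:conv} discusses periodic regimes and the two other converse theorems of \cite{mair}, with one proof deferred to the Appendix. Numbered references to \cite{mair} follow the arXiv version.

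\section{(max,+) Algebra}\label{se:alg}

Put $\eps=-\infty$. All products of matrices and vectors are (max,+) products, so that $(AB)_{ij}=\max_l(A_{il}+B_{lj})$. For $a\in\R$, the notation $x+a$ or $A+a$ means that $a$ is added to each entry. Column $j$ of $A$ is $A_{\cdot j}$. A row or column is \emph{null} if all its entries are $\eps$, and \emph{finite} if none is.

Let $\cM$ be the set of $k\times k$ matrices with no null row. It contains the irreducible matrices and is closed under products. Each $A\in\cM$ maps $\R^k$ continuously into itself, and $A(x+a)=Ax+a$.

\begin{defi}[projective space]
Two vectors $x,y\in\R^k$ are \emph{parallel} if $x=y+a$ for some $a\in\R$. We denote the quotient space by $\PR$ and the projection by $\pi$. The quantity
\[
d(x,y)=\max_i(x_i-y_i)+\max_i(y_i-x_i)
\]
depends only on $\pi(x)$ and $\pi(y)$, and is the distance given by a norm on $\PR$. A matrix $A\in\cM$ acts on $\PR$ by $A\pi(x)=\pi(Ax)$.
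\end{defi}

\begin{defi}[diameter, rank 1]\label{de:rank}
The \emph{projective diameter} of $A\in\cM$ is $\D(A)=\sup_{x,y\in\R^k}d(Ax,Ay)$. We say that $A$ has \emph{rank 1} if $\D(A)=0$, that is, if $A$ is constant on $\PR$.
\end{defi}

A product of elements of $\cM$ has rank 1 as soon as one of its factors does.

\begin{lemm}\label{le:col}
Let $B\in\cM$ with $\D(B)<\infty$. Every non-null column of $B$ equals $Bu$ for some $u\in\Z^k$. In particular it is finite.
\end{lemm}

\begin{proof}
Let column $j$ be non-null. For $c\in\N$, let $u^c$ have entry $0$ in position $j$ and $-c$ elsewhere. Then
\[
(Bu^c)_i=\max\Bigl(B_{ij},\ \max_{l\ne j}B_{il}-c\Bigr).
\]
If $B_{ij}$ is finite, this equals $B_{ij}$ for large $c$. Otherwise it tends to $-\infty$. The first case occurs for some $i$. Hence the second occurs for no $i$, since $d(Bu^c,Bu^0)\le\D(B)$ stays bounded.
\end{proof}

Definition \ref{de:rank} agrees with the usual one: \emph{$A\in\cM$ has rank 1 if and only if its non-null columns are finite and parallel}. Indeed, Lemma \ref{le:col} gives ``only if'', and the formula $Ax=\bigoplus_j(A_{\cdot j}+x_j)$ gives ``if''.

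\section{Presentation of the Results}\label{se:res}

\subsection{The model}

Let $\theta$ be an invertible, measure preserving and ergodic transformation of a probability space $(\Omega,\mathcal F,P)$, and let $A(n)=A(0)\circ\theta^n$ for $n\in\Z$. Every i.i.d.\ or stationary ergodic sequence can be realized in this way. (Invertibility is also used in \cite{mair}, starting with the definition of strong coupling.) The forward and backward products are
\[
M_n=A(n-1)\cdots A(0),\qquad L_n=M_n\circ\theta^{-n}=A(-1)\cdots A(-n).
\]
The solution of \eqref{eq-rec} is $M_nx_0$. We work under the two conditions of \cite[\S8]{mair}, which are the most general ones used there and do not require irreducibility.
\begin{itemize}
\item[\textbf{I}] $A(0)\in\cM$ almost surely.
\item[\textbf{II}] $P\{\D(M_N)<\infty\}>0$ for some $N$.
\end{itemize}

\begin{defi}[stationary regime, coupling]
A \emph{stationary regime} is a random variable $Z:\Omega\to\PR$ such that $Z\circ\theta=A(0)Z$ a.s. The initial condition $x\in\R^k$ \emph{couples} with $Z$ if a.s.\ $\pi(M_nx)=Z\circ\theta^n$ for all large $n$. It \emph{couples strongly} if a.s.\ $\pi(L_nx)=Z$ for all large $n$. Either property is \emph{uniform} if one a.s.\ finite time serves for all $x\in\R^k$ simultaneously.
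\end{defi}

By iteration, a stationary regime satisfies a.s., for all $n\ge1$,
\begin{equation}\label{eq-iter}
Z\circ\theta^n=M_nZ,\qquad Z=L_n(Z\circ\theta^{-n}).
\end{equation}

We view $\cM$ as a disjoint union of Euclidean spaces, one for each possible set of positions of the entries $\eps$.

\begin{defi}[pattern]
A \emph{pattern} is a point in the support of the law of some $M_N$.
\end{defi}

\subsection{The coupling theorem}

\begin{theo}[Mairesse]\label{th:main}
Under conditions \textbf{I} and \textbf{II}, the following statements are equivalent.
\begin{enumerate}
\item There are a set $\cC$ of patterns of rank 1 and an integer $N$ such that $P\{M_N\in\cC\}>0$.
\item There is an integer $N$ such that $P\{M_N\text{ has rank }1\}>0$.
\item There is a unique stationary regime, and both coupling and strong coupling with it hold uniformly.
\item There is a stationary regime with which every $x\in\R^k$ couples.
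\item For all $u,v\in\Z^k$, a.s.\ $\pi(M_nu)=\pi(M_nv)$ for all large $n$.
\end{enumerate}
The implications $1\Leftrightarrow2\Rightarrow3\Rightarrow4\Rightarrow5$ need only condition \textbf{I}.
\end{theo}

Theorem 6.15 of \cite{mair} is contained in $1\Rightarrow3$. Theorem 7.5 of \cite{mair} says that statement 1 is equivalent to coupling with a unique stationary regime. That property lies between statements 3 and 4, whether or not it is meant uniformly.

The implications $1\Rightarrow2$ and $3\Rightarrow4\Rightarrow5$ are trivial. For $2\Rightarrow1$, let $\cC$ consist of the rank 1 matrices in the support of the law of $M_N$, and recall that the support has probability one. We prove $2\Rightarrow3$ now, and $5\Rightarrow2$ in \S\ref{sse:conv}.

\begin{proof}[Proof of $2\Rightarrow3$]
By ergodicity, a.s.\ the block $A(m+N-1)\cdots A(m)$ has rank 1 for some $m\ge0$ and for some $m\le-N$. So there is an a.s.\ finite $\tau$ such that $M_n$ and $L_n$ have rank 1 for all $n\ge\tau$.

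As $L_{n+1}=L_nA(-n-1)$, the constant value of $L_n$ on $\PR$ is the same for all $n\ge\tau$. This value is the random variable $Z=\lim_n\pi(L_n0)$. The identity $L_{n+1}\circ\theta=A(0)L_n$ gives $Z\circ\theta=A(0)Z$. So $Z$ is a stationary regime, and uniform strong coupling holds by construction.

Now take $n\ge\tau$ and use \eqref{eq-iter}. Any stationary regime $Z'$ satisfies $Z'=L_n(Z'\circ\theta^{-n})=Z$, and any $x\in\R^k$ satisfies $\pi(M_nx)=M_nZ=Z\circ\theta^n$.
\end{proof}

\section{Converse Theorems}\label{se:conv}

\subsection{Coupling in finite time}\label{sse:conv}

\begin{proof}[Proof of $5\Rightarrow2$]
Since $\Z^k$ is countable, we may discard a null set and assume that statement 5 holds at every $\omega$ for all $u,v\in\Z^k$. Take $N$ from condition \textbf{II} and fix any $\omega$ with $\D(M_N)<\infty$. Let $J$ index the non-null columns of $M_N$. Lemma \ref{le:col} gives vectors $u_j\in\Z^k$, $j\in J$, with $(M_N)_{\cdot j}=M_Nu_j$. Multiplying on the left by $A(n-1)\cdots A(N)$, we get
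\begin{equation}\label{eq-col}
(M_n)_{\cdot j}=M_nu_j\qquad\text{for all } j\in J,\ n\ge N .
\end{equation}
The other columns stay null. By statement 5, the finitely many vectors \eqref{eq-col} are parallel for large $n$, and then $M_n$ has rank 1.

Thus $\bigcup_n\{M_n\text{ has rank }1\}$ contains the event $\{\D(M_N)<\infty\}$. So one of the events in this union has positive probability.
\end{proof}

This completes the proof of Theorem \ref{th:main}. Condition \textbf{II} cannot be dropped from the converse, see \cite[Example 8.1]{mair}.

\subsection{Periodic regimes}

A \emph{periodic regime} of a matrix $C\in\cM$ is a periodic orbit of $C$ in $\PR$, fixed points included. The abstract of \cite{mair} summarizes the theorem in terms of matrices with a unique periodic regime. For discrete i.i.d.\ models this takes the following exact form, whose ``if'' part is \cite[Theorem 6.8]{mair}. We use two classical facts about an irreducible matrix $C$ \cite{CDQV,BCOQ}: it has a fixed point in $\PR$, and $C^{m+p}=C^m+a$ for some $m,p\ge1$ and $a\in\R$.

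\begin{coro}
Let the $A(n)$ be i.i.d.\ and irreducible, with countably many values, and assume \textbf{II}. The statements of Theorem \ref{th:main} hold if and only if $P\{M_N=C\}>0$ for some $N$ and some irreducible $C$ with a unique periodic regime.
\end{coro}

\begin{proof}
For such a $C$, every point of $C^m\PR$ is periodic and is therefore the fixed point. So $C^m$ has rank 1, and $P\{M_{mN}=C^m\}>0$ by independence. Conversely, statement 2 gives a matrix $C$ of rank 1 with $P\{M_N=C\}>0$. A product of irreducible matrices has no null column, so all entries of $C$ are finite and $C$ is irreducible. A constant map has exactly one periodic orbit.
\end{proof}

The summary in the abstract of \cite{mair} mentions only $A(0)$. It has to be read as shorthand for Theorem 7.5 there, as the next example shows.

\begin{exam}
Identify $\mathbb{PR}^2$ with $\R$ through $s=x_2-x_1$. The matrix
\[
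C_a=\begin{pmatrix}0&-a-1\\ a&0\end{pmatrix}
\]
sends $s$ to the nearest point of $[a,a+1]$, so it has a continuum of fixed points. Yet $C_2C_0$ has rank 1, so an i.i.d.\ sequence that is uniform on $\{C_0,C_2\}$ gives coupling. In the other direction, \cite[Example 6.11]{mair} is a stationary ergodic model without coupling in which each value of $A(0)$ has a unique periodic regime.
\end{exam}

\subsection{Asymptotic coupling and uniqueness}

Equation \eqref{eq-col} is equally useful when the trajectories approach each other without meeting.

\begin{defi}[asymptotic pattern]
A matrix $C\in\cM$ is an \emph{asymptotic pattern} if, for each neighborhood $V$ of $C$, there is an $N$ such that $P\{M_N+a\in V\text{ for some }a\in\R\}>0$.
\end{defi}

\begin{defi}[weak stationary regime]
Realize $\{A(n)\}$ on the canonical space $\Omega=\cM^{\Z}$, with $\theta$ the shift. A \emph{weak stationary regime} is a probability measure on $\Omega\times\PR$ that has first marginal $P$ and is invariant under $(\omega,x)\mapsto(\theta\omega,A(0,\omega)x)$.
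\end{defi}

If $Z$ is a stationary regime on the canonical space, then the law of $(\omega,Z(\omega))$ is a weak stationary regime.

\begin{theo}\label{th:asym}
Under conditions \textbf{I} and \textbf{II}, the following statements are equivalent.
\begin{itemize}
\item[(a)] $\D(M_n)\to0$ a.s.
\item[(b)] There is a unique stationary regime $Z$, and $d(M_nx,Z\circ\theta^n)\to0$ a.s.\ for every $x\in\R^k$.
\item[(c)] $d(M_nu,M_nv)\to0$ a.s.\ for all $u,v\in\Z^k$.
\item[(d)] There is an asymptotic pattern of rank 1.
\item[(e)] There is a unique weak stationary regime.
\end{itemize}
\end{theo}

\begin{proof}
See the Appendix.
\end{proof}

The equivalence of (b) and (d) is \cite[Theorem 7.4]{mair}, with $\eta$-coupling taken in the pathwise sense in which it is used in the proof given there. The implication from (e) to (c) corresponds to \cite[Lemma 9.4]{mair}, which is restricted to finitely many rational matrices. That restriction is not needed here.

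\begin{coro}\label{co:rat}
Assume \textbf{I} and \textbf{II}, and suppose that the finite entries of $A(0)$ lie a.s.\ in $q^{-1}\Z$ for some integer $q\ge1$. The statements of Theorem \ref{th:main} hold if and only if there is a unique weak stationary regime.
\end{coro}

\begin{proof}
The distances in (c) belong to $q^{-1}\Z$, so (c) is equivalent to statement 5.
\end{proof}

For finitely many rational matrices this is \cite[Theorem 7.1]{mair}, with uniqueness understood among weak regimes, which are the objects constructed in its proof. This reading is necessary.

\begin{exam}
Let $\Omega$ be a single point and $A(0)=\left(\begin{smallmatrix}-1&0\\0&-1\end{smallmatrix}\right)$. This matrix projects $s=x_2-x_1$ onto $[-1,1]$ and then changes its sign. The only stationary regime on $\Omega$ is $s=0$, but no power of the matrix has rank 1.
\end{exam}

\section{Appendix}

We prove Theorem \ref{th:asym}, assuming \textbf{I} and \textbf{II} throughout. Nothing in this section is used for Theorem \ref{th:main}.

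\subsection{The projective diameter}

Put $t(x,y)=\max_i(x_i-y_i)$, so that $d(x,y)=t(x,y)+t(y,x)$. From $x\le y+t(x,y)$ we obtain, for $A,B\in\cM$,
\begin{equation}\label{eq-mono}
\begin{gathered}
t(Ax,Ay)\le t(x,y),\qquad d(Ax,Ay)\le d(x,y),\\
\D(AB)\le\min(\D(A),\D(B)).
\end{gathered}
\end{equation}
Hence $\D(M_n)$ and $\D(L_n)$ are nonincreasing. Looking for a suitable block as in the proof of $2\Rightarrow3$, we get for every $\eta\in(0,\infty]$:
\begin{equation}\label{eq-erg}
\begin{gathered}
\text{if } P\{\D(M_N)<\eta\}>0 \text{ for some } N,\\
\text{then a.s.\ } \D(M_n)<\eta \text{ and } \D(L_n)<\eta \text{ for all large } n.
\end{gathered}
\end{equation}

Suppose that the columns of $B\in\cM$ indexed by $J$ are finite and that the others are null. We have the following analogue of Birkhoff's formula for positive matrices:
\begin{equation}\label{eq-diam}
\D(B)=\max_{i,j\in J}d(B_{\cdot i},B_{\cdot j}).
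\end{equation}
Indeed, $(Bx)_p-(Bx)_q\le\max_{i\in J}(B_{pi}-B_{qi})$. Adding the same inequality for $y$, with $p$ and $q$ exchanged, and maximizing over $p,q$ gives ``$\le$''. Lemma \ref{le:col} then gives ``$\ge$''. In particular, the set $\{\D<\infty\}$ is a union of components of $\cM$, and $\D$ is continuous on it.

\subsection{Equivalence of (a), (b), (c) and (d)}

\paragraph{(a)$\Rightarrow$(b).}
The sets $L_n\PR$ decrease, and by \eqref{eq-erg} their diameters tend to $0$ a.s. So $Z=\lim_n\pi(L_n0)$ exists, and $L_ny_n\to Z$ for every sequence $y_n\in\PR$. The identity $L_{n+1}\circ\theta=A(0)L_n$ shows that $Z$ is a stationary regime. By \eqref{eq-iter} it is the only one, and $d(M_nx,Z\circ\theta^n)\le\D(M_n)$.

\paragraph{(b)$\Rightarrow$(c)$\Rightarrow$(a).}
The first implication is the triangle inequality. Assume (c). By \eqref{eq-col} and \eqref{eq-diam}, a.s.\ on the event $\{\D(M_N)<\infty\}$ we have, for $n\ge N$,
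\[
\D(M_n)=\max_{i,j\in J}d(M_nu_i,M_nu_j)\longrightarrow0 .
\]
So \eqref{eq-erg} applies for every $\eta>0$, which gives (a).

\paragraph{(d)$\Rightarrow$(a).}
For every $\eta>0$, the set $\{\D<\eta\}$ is a neighborhood of the asymptotic pattern and is invariant under adding constants. So \eqref{eq-erg} applies again.

\paragraph{(a)$\Rightarrow$(d).}
We use the two-sided bound of \cite[\S9.2]{mair}. Let $|B|$ be the difference between the largest and the smallest finite entry of $B$. Choose $N$ and $K$ so that $E=\{\D(M_N)<\infty,\ |M_N|\le K\}$ has positive probability. For almost every $\omega\in E$, we have $\D(M_n(\omega))\to0$, each $M_n(\omega)$ is a pattern, and $\theta^n\omega\in E$ for infinitely many $n>N$. Fix such an $\omega$.

For these $n$, write $M_{n+N}(\omega)=B'GB$ with $B=M_N(\omega)$, $B'=M_N(\theta^n\omega)$ and $G\in\cM$. This product has the same null columns as $B$, and its other columns are finite. Two finite entries in one row differ by at most $K$, because $B_{\cdot i}\le B_{\cdot j}+K$ for any two non-null columns of $B$. Two finite entries in one column differ by at most $K$, because the rows of $B'$ satisfy the same inequality. Hence $|M_{n+N}(\omega)|\le2K$.

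Subtract from each of these matrices its largest entry and extract a convergent subsequence. The limit is an asymptotic pattern, and it has rank 1 by continuity of $\D$. \qed

\subsection{Equivalence with (e)}

Statements (a), (c) and (e) depend only on the law of $\{A(n)\}$, so we work on the Polish space $\Omega=\cM^{\Z}$. Write a weak stationary regime as $P(d\omega)\mu_\omega(dx)$. Since $\theta$ is invertible, its invariance gives, a.s.,
\begin{equation}\label{eq-mu}
\mu_{\theta\omega}=A(0,\omega)_*\,\mu_\omega,\qquad\text{and so}\qquad\mu_\omega=L_n(\omega)_*\,\mu_{\theta^{-n}\omega}.
\end{equation}
Under (a), this forces $\mu_\omega$ to be the point mass at the stationary regime $Z(\omega)$ built above. Thus (a) implies (e).

For the converse we need two lemmas. The first is the Krylov--Bogolyubov argument, applied to stochastic recursions by Anantharam \& Konstantopoulos \cite{AnKo}.

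\begin{lemm}\label{le:kb}
For $u,v\in\R^k$, there is a probability measure $Q$ on $\Omega\times\PR\times\PR$ whose two marginals on $\Omega\times\PR$ are weak stationary regimes, and such that
\[
\int\min(1,d(x,y))\,Q(d\omega,dx,dy)=\int\lim_n\min\bigl(1,d(M_nu,M_nv)\bigr)\,dP .
\]
\end{lemm}

\begin{proof}
Let $Q_n$ be the law of $(\theta^n\omega,\pi(M_nu),\pi(M_nv))$, which is also the law of $(\omega,\pi(L_nu),\pi(L_nv))$. By \textbf{II} and \eqref{eq-erg}, the decreasing sets $L_n\PR$ are a.s.\ bounded for large $n$, so $\{Q_n\}$ is tight. The continuous map $(\omega,x,y)\mapsto(\theta\omega,A(0)x,A(0)y)$ sends $Q_n$ to $Q_{n+1}$. Any limit point $Q$ of the Ces\`aro means of $\{Q_n\}$ is therefore invariant, and its first marginal is $P$. The formula holds because $\min(1,d)$ is bounded and continuous and $d(M_nu,M_nv)$ is nonincreasing.
\end{proof}

The second lemma adapts to a random setting the classical construction of an eigenvector as the maximum of a normalized periodic regime \cite{BCOQ}. For related results on semigroups of matrices, see Merlet \cite{merl10b}.

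\begin{lemm}\label{le:exist}
Under conditions \textbf{I} and \textbf{II}, a stationary regime exists.
\end{lemm}

\begin{proof}
Lemma \ref{le:kb} provides a weak stationary regime $P(d\omega)\mu_\omega(dx)$. Represent each point of $\PR$ by its vector with first coordinate $0$, and write $A=A(0,\omega)$. By \textbf{II}, \eqref{eq-erg} and \eqref{eq-mu}, a.s.\ the support $S_\omega$ of $\mu_\omega$ is compact and $S_{\theta\omega}=\pi(AS_\omega)$.

The random variable $g(\omega)=\iint d(x,y)\,\mu_\omega(dx)\mu_\omega(dy)$ satisfies $g\circ\theta\le g$, by \eqref{eq-mono} and \eqref{eq-mu}. Both sides have the same law, so they are a.s.\ equal. By continuity, $d(Ax,Ay)=d(x,y)$ for all $x,y\in S_\omega$. Neither of the two terms of $d$ can increase, so $t(Ax,Ay)=t(x,y)$ for all $x,y\in S_\omega$.

Define
\[
h_\omega(x)=\int t(x,y)\,\mu_\omega(dy)\quad(x\in\R^k),\qquad z(\omega)=\bigoplus_{x\in S_\omega}\bigl(x-h_\omega(x)\bigr).
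\]
The vector $x-h_\omega(x)$ is continuous in $x$ and depends only on $\pi(x)$. The coordinates of $z(\omega)$ are finite. They are measurable, being essential suprema under $\mu_\omega$ of jointly measurable functions.

The point $\pi(Ay)$ is represented by $Ay-(Ay)_1$. Hence, for $x\in S_\omega$,
\[
h_{\theta\omega}(Ax)=\int\bigl(t(Ax,Ay)+(Ay)_1\bigr)\,\mu_\omega(dy)=h_\omega(x)+\kappa(\omega),
\]
where $\kappa(\omega)=\int(Ay)_1\,\mu_\omega(dy)$ does not depend on $x$. Since $A$ commutes with suprema,
\[
z(\theta\omega)=\bigoplus_{x\in S_\omega}\bigl(Ax-h_\omega(x)-\kappa(\omega)\bigr)=Az(\omega)-\kappa(\omega).
\]
So $Z=\pi(z)$ is a stationary regime.
\end{proof}

Finally assume (e), and take $Z$ from Lemma \ref{le:exist}. For any $u,v$, both marginals of the measure $Q$ of Lemma \ref{le:kb} must be the law of $(\omega,Z(\omega))$. Hence $x=y=Z(\omega)$ holds $Q$-a.s., and the formula in Lemma \ref{le:kb} gives (c). \qed

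\end{document}
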